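# Compact Linearizations for Concentrator Location Problems with a Constant Loss in Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The load of a concentrator is the demand of its terminals plus the traffic that they exchange with the other terminals. For $n$ terminals with arbitrary nonnegative demands and symmetric nonnegative traffic, we prove that the resulting quadratic capacity constraint has a linear relaxation of size $O(n^3)$ in which every point is a convex combination of clusters whose load is at most 115 times the capacity. Approximation by trees gives a logarithmic factor. Up to the same change of capacity, one compact formulation therefore captures all knapsack based inequalities of the location problem. These are existence results: a polynomial time construction would approximate the value of the uniform sparsest cut within a constant factor.

**Keywords:** concentrator location, quadratic knapsack polytope, extended formulation, graph decomposition

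## 1. Introduction

We consider the capacity constraint of the *Quadratic Capacitated Concentrator Location Problem (QCL)*. An instance has $n$ terminals, a fixed demand at each terminal and traffic between pairs of terminals. The terminals served by one concentrator form a *cluster*. The *load* of a cluster is its total demand plus the traffic that leaves it, and may not exceed a capacity $M$.

Labbé and Yaman [9] give five linearizations of this constraint. They also lift the facets of the associated knapsack polytope to facets of the location polytope. They assume that the demand of each terminal is at least its total traffic. The load is then within a factor two of a linear function, and a constant loss in capacity is easy to obtain.

The assumption fails when the scarce resource is the link between a concentrator and the backbone. Adding a terminal may then reduce the load, and cover inequalities need not be valid. The other linearizations in [9] can lose a factor of order $\sqrt n$ in capacity (Example 1).

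We ask how closely a linear program of polynomial size can describe the convex hull of the feasible clusters in general. Our main result is that an absolute constant loss in capacity suffices. There is no loss in the objective function, whatever the signs of its coefficients. The proof rests on a decomposition theorem for the cuts of weight at most $M$ in an arbitrary graph.

Some loss is necessary, since even linear knapsack polytopes can require extended formulations of superpolynomial size [12]. Bienstock [4] gives compact approximate formulations for linear knapsacks. Atamtürk and Narayanan [1] study cover inequalities for nondecreasing submodular loads. For general traffic, the best factor that we can derive from earlier work is $O(\log n)$. It follows from the decomposition trees of Räcke [13], by writing a dynamic program on each tree as a linear program [10]. The logarithm in Räcke's theorem is best possible, so we use a different decomposition.

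Several ingredients have well-known origins. Proposition 1 is the uncrossing argument behind the duality of tangles and branch-width [14]. Proposition 2 adapts the method of Gomory and Hu [8]. Exchanges like the one in Proposition 3 are used in min-max partitioning [3], and pushing a cut out of a contracted set is used for vertex sparsifiers [5]. Our layouts resemble tree-cut decompositions [15] and unbreakable decompositions [6]. The additional feature is that our errors remain bounded when summed over all levels of the tree.

Section 2 fixes the notation. Section 3 contains the decomposition and the linearization. Section 4 applies them to QCL, and Section 5 deals with complexity.

## 2. Formulation of QCL

Let $I$ be the set of terminals, with $|I|=n$. The data are demands $a_i\ge0$, traffic $T_{im}=T_{mi}\ge0$ with $T_{ii}=0$, a capacity $M>0$ and costs $C_{ij}$. We assume no relation between demands and traffic. The variable $x_{ij}$ equals 1 when terminal $i$ is served by a concentrator at $j$. The model of [9] is

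$$\min\ \sum_{i,j\in I}C_{ij}x_{ij}$$

subject to

$$\sum_{j\in I}x_{ij}=1,\qquad x_{ij}\le x_{jj},\qquad x_{ij}\in\{0,1\}\qquad\forall i,j\in I,\tag{1}$$

$$\sum_{i\in I}a_ix_{ij}+\sum_{i,m\in I}T_{im}x_{ij}(1-x_{mj})\le Mx_{jj}\qquad\forall j\in I.\tag{2}$$

Consider a graph with vertex set $V$ and nonnegative edge weights $w$. For disjoint sets $A$ and $B$, let $w(A,B)$ be the weight of the edges between them, and let $\delta(A)=w(A,V\setminus A)$. For all $A,B\subseteq V$,

$$\delta(A\cap B)+\delta(A\cup B)\le\delta(A)+\delta(B),\tag{3}$$

$$\delta(A\setminus B)+\delta(B\setminus A)\le\delta(A)+\delta(B).\tag{4}$$

We write $a(U)=\sum_{i\in U}a_i$ and denote the incidence vector of $U$ by $\chi^U$. Define

$$f(U)=a(U)+\delta(U),\qquad P(M)=\operatorname{conv}\{\chi^U:f(U)\le M\}.$$

In the *traffic graph*, which has vertex set $I$ and weights $T$, the function $f$ is the load and $P(M)$ is the quadratic knapsack polytope.

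A polyhedron has *size* $s$ if it is a linear image of the solution set of a linear system with at most $s$ variables and constraints. We use the construction of Balas [2]: if two polytopes in $\mathbb R^m$ have systems of sizes $s_1$ and $s_2$ with bounded variables, then the convex hull of their union has such a system of size $s_1+s_2+O(m)$.

## 3. Quadratic knapsack polytope

The strongest of the three linearizations in [9] that do not use covers has the relaxation

$$\sum_i a_iu_i+\sum_{i<m}T_{im}|u_i-u_m|\le M,\qquad u\in[0,1]^I.\tag{5}$$

*Example 1.* Let $n=q^2$ with $q\ge2$, $a_i=q$, $T_{im}=1$ for $i\ne m$, and $M=2n$. Every single terminal is a feasible cluster. The point with all coordinates $2/q$ satisfies (5), and its coordinates sum to $2q$. A cluster of $s\ge2q$ terminals has load $s(q+n-s)\ge nq$. So this point lies outside $P(cM)$ for every $c<\sqrt n/2$. □

**Theorem 1.** *For all demands $a\ge0$, every symmetric traffic matrix $T\ge0$ and every $M>0$, there exists a polytope $Q$ of size $O(n^3)$ such that*

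$$P(M)\subseteq Q\subseteq P(115M).$$

We first replace the traffic graph by a graph with the following structure. We then linearize the capacity constraint on such graphs.

*Definition 1.* A *layout* of a weighted graph is a rooted tree together with an injective assignment of the vertices of the graph to the nodes of the tree. A vertex assigned to a node is its *center*. A node without a center has exactly two children.

For a node $t$, let $V_t$ be the set of vertices assigned to its subtree. The *cross edges* of $t$ are the edges between $V_y$ and $V_z$ for distinct children $y,z$ of $t$. The layout has *width* $W$ if, for every $t$, both $\delta(V_t)$ and the total weight of the cross edges of $t$ are at most $W$. Its *depth* is the largest number of centers on a path from the root to a leaf.

The total weight between a center and the vertices below it is not restricted.

### 3.1. Decomposition of the traffic graph

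Fix $M$ and a weighted graph with vertex set $V$.

*Definition 2.* A set $A\subseteq V$ is *branched* if $\delta(A)\le5M$ and either $|A|\le1$ or $A$ is the disjoint union of two nonempty branched sets. A set is *small* if it is contained in a branched set.

A branched set $A$ thus has a binary hierarchy of subsets, ending in singletons, all with cut weight at most $5M$. If $\delta(Y\cap Z)\le5M$ for every member $Y$ of this hierarchy, then $A\cap Z$ is branched. Subsets of small sets are small, and a small set contains no vertex $i$ with $\delta(\{i\})>5M$.

**Proposition 1.** *If $A$ and $B$ are small and $\delta(A\cup B)\le5M$, then $A\cup B$ is small.*

**Proof:** Let $A'\supseteq A$ and $B'\supseteq B$ be branched. Choose $Z$ to minimize $\delta(Z)$ subject to $A'\setminus B'\subseteq Z\subseteq A'$.

For $Y$ in the hierarchy of $A'$, we have $\delta(Y\cup Z)\ge\delta(Z)$, so (3) gives $\delta(Y\cap Z)\le\delta(Y)$. For $Y$ in the hierarchy of $B'$, we have $\delta(Z\setminus Y)\ge\delta(Z)$, so (4) gives $\delta(Y\setminus Z)\le\delta(Y)$. Hence $Z_1=Z$ and $Z_2=B'\setminus Z$ are disjoint branched sets that cover $A\cup B$.

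Now choose $Z^*$ to minimize $\delta(Z^*)$ subject to $A\cup B\subseteq Z^*\subseteq Z_1\cup Z_2$. Then $\delta(Z^*)\le5M$. The same use of (3) shows that $Z^*\cap Z_1$ and $Z^*\cap Z_2$ are branched. So $Z^*$ is branched. □

**Proposition 2.** *If $V$ is not small, then there exists a set $S$ that is not small, has $\delta(S)\le M$ and satisfies:*

1. *for every $X\subseteq V$ with $\delta(X)\le M$, one of $S\cap X$ and $S\setminus X$ is small;*
2. *$\delta(S\setminus A)\ge\delta(S)$ for every small $A\subseteq S$.*

**Proof:** We maintain a set $S$ that is not small, has $\delta(S)\le M$, and satisfies condition 2 and

$$\min\{\delta(S\cap X),\delta(S\setminus X)\}\le\delta(X)\qquad\forall X\subseteq V.\tag{6}$$

Initially $S=V$. Say that $X$ *splits* $S$ if neither $S\cap X$ nor $S\setminus X$ is small.

Suppose that condition 1 fails, and let $S'$ be a splitting set of minimum cut weight. Then $\delta(S')\le M$, and by (6) we may take $S'\subset S$. Neither $S'$ nor $S''=S\setminus S'$ is small, and $\delta(S'')\le2M$. We show that $S'$ can replace $S$.

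Let $A\subseteq S'$ be small. By Proposition 1, $S'\setminus A$ is not small. It therefore splits $S$, which gives $\delta(S'\setminus A)\ge\delta(S')$.

Let $X\subseteq V$. By Proposition 1, one of $S''\cap X$ and $S''\setminus X$ is not small. After complementing $X$ if necessary, assume that it is the latter. Then $S'\cup X$ splits $S$, so $\delta(S'\cup X)\ge\delta(S')$. By (3), $\delta(S'\cap X)\le\delta(X)$. Thus (6) holds for $S'$.

Since $|S'|<|S|$, the process ends. □

For a set $S$ as in Proposition 2 and $A\subseteq S$, define

$$e(A)=\delta(S\setminus A)-\delta(S)=w(A,S\setminus A)-w(A,V\setminus S).$$

This function is submodular, and it is nonnegative on small sets. Moreover,

$$\delta(A)=e(A)+2w(A,V\setminus S)\le e(A)+2M.\tag{7}$$

The next bound is in terms of $e(A)$ rather than $\delta(A)$. This will make the errors at different levels telescope.

**Proposition 3.** *Let $S$ be as in Proposition 2 and let $Z=\{i\in S:\delta(\{i\})>5M\}$. There exist a partition of $S\setminus Z$ into small classes, each of cut weight at most $5M$, and a set $D$ of edges between different classes, such that:*

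1. *the edges between different classes that are not in $D$ have total weight at most $6M$;*
2. *for every small $A\subseteq S$ with $\delta(A)\le2M$, the edges of $D$ with an end in $A$ have total weight at most $6e(A)$.*

**Proof:** Let $\mathcal A$ be the family of small subsets of $S$ with cut weight at most $5M$. Its members avoid $Z$, and it contains all singletons of $S\setminus Z$. Choose a partition of $S\setminus Z$ into members of $\mathcal A$ that minimizes the sum of their cut weights. Let $\xi_i$ be the weight of all edges from $i$ to vertices outside its class. We claim that

$$\xi(A)\le2\delta(A)\qquad\forall A\in\mathcal A.\tag{8}$$

For a class $C$, put $\alpha_C=w(A\cap C,C\setminus A)$ and $\beta_C=\xi(A\cap C)$. Then

$$\delta(C\setminus A)=\delta(C)+\alpha_C-\beta_C.$$

Call $C$ bad if $\alpha_C>\beta_C$, and good otherwise. Let $A'$ be the part of $A$ in good classes. Removing $A\cap C$ from $A$ deletes weight at least $\alpha_C$ from its cut and adds at most $\beta_C$. Hence

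$$\delta(A')\le\delta(A)-\sum_{C\text{ bad}}(\alpha_C-\beta_C).$$

So $A'\in\mathcal A$, and $C\setminus A\in\mathcal A$ for every good $C$. Replace each good class $C$ by $C\setminus A$, add the class $A'$, and discard empty classes. By minimality,

$$0\le\delta(A')-\sum_{C\text{ good}}(\beta_C-\alpha_C)\le\delta(A)-\sum_C|\beta_C-\alpha_C|.$$

As $\sum_C\alpha_C\le\delta(A)$, this proves (8).

Let $A_0$ maximize $\xi(A)-6e(A)$ over $\mathcal A$. The empty set has value zero, so (7) and (8) give

$$6e(A_0)\le\xi(A_0)\le2\delta(A_0)\le2e(A_0)+4M.$$

Therefore $e(A_0)\le M$, $\delta(A_0)\le3M$ and $\xi(A_0)\le6M$. Let $D$ consist of the edges between different classes that have no end in $A_0$. The first statement follows.

Let $A\subseteq S$ be small with $\delta(A)\le2M$. Then $\delta(A\cup A_0)\le5M$, so $A\cup A_0\in\mathcal A$ by Proposition 1. The choice of $A_0$ and submodularity give

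$$\xi(A\setminus A_0)\le6\big(e(A\cup A_0)-e(A_0)\big)\le6\big(e(A)-e(A\cap A_0)\big)\le6e(A).$$

Every edge of $D$ with an end in $A$ is counted in $\xi(A\setminus A_0)$. □

**Theorem 2.** *For every graph $G$ on $I$ with nonnegative weights and every $M>0$, there exist a weighted graph $G'$ on a set $V'$ of at most $2n$ vertices, with cut function $\delta'$, and a map $\varphi:I\to V'$ such that:*

1. *$\delta(\varphi^{-1}(U))\le\delta'(U)$ for all $U\subseteq V'$;*
2. *every $X\subseteq I$ with $\delta(X)\le M$ equals $\varphi^{-1}(X')$ for some $X'$ with $\delta'(X')\le13\delta(X)$;*
3. *$G'$ has a layout of width $10M$ and depth at most $1+\log_2|V'|$.*

**Proof:** Start with $G_1=G$. While the vertex set of $G_s$ is not small in $G_s$, apply Propositions 2 and 3 to obtain $S_s$, $e_s$, $Z_s$, the classes and $D_s$. Contract $S_s$ to obtain $G_{s+1}$. We keep parallel edges, so every edge of $G_s$ is an edge of $G$.

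A singleton with cut weight at most $M$ is small. Hence $|S_s|\ge2$, and there are fewer than $n$ steps. A contracted vertex has weighted degree at most $M$, so $Z_s$ consists of terminals that have not been contracted before. The sets $D_s$ are disjoint.

To form $V'$, delete the terminals in the sets $Z_s$ and add a vertex $v_s$ for every step $s$. Let $\varphi$ map $Z_s$ to $v_s$ and fix the other terminals. An edge $ij\in D_s$ gives two edges $\varphi(i)v_s$ and $v_s\varphi(j)$, each with the weight of $ij$. Any other edge $ij$ gives the edge $\varphi(i)\varphi(j)$, with the same weight. Loops are discarded. Statement 1 is immediate.

*Statement 2.* Set $X_1=X$. Suppose that $X_s$ is a vertex set of $G_s$ with $\delta(X_s)\le M$. Let $A_s$ be a small set among $S_s\cap X_s$ and $S_s\setminus X_s$. Since $w(A_s,S_s\setminus A_s)\le M$ and $e_s(A_s)\ge0$, we have $\delta(A_s)\le2M$.

Move $A_s$ to the other side of the cut. The resulting set $X_{s+1}$ contains $S_s$ or avoids it, so it is a vertex set of $G_{s+1}$. Let $R_s$ be the set of edges from $A_s$ to the outside of $S_s$ that are cut by $X_s$. Then

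$$\delta(X_s)-\delta(X_{s+1})=e_s(A_s)+2w(R_s)\ge0.\tag{9}$$

In particular, the construction can continue.

Put $v_s$ in $X'$ exactly when $S_s\subseteq X_{s+1}$, and let the remaining terminals keep their sides in $X$. A terminal in $Z_s$ is not moved in steps $1,\dots,s$. Therefore $\varphi^{-1}(X')=X$.

An edge contributes more to $\delta'(X')$ than to $\delta(X)$ only if it belongs to some $D_s$ and both its ends lie, in $X$, on the side opposite to $v_s$. The excess is twice its weight.

Suppose that such an edge has no end in $A_s$. Then both its ends lie on the side of $v_s$ in $X_s$, so they were moved earlier. They belong to different vertices of $G_s$, so no earlier set $S_r$ contains both. The last step $r<s$ that moves one of them thus removes the edge from the cut, and the edge belongs to $R_r$.

By Proposition 3 and (9), the edges with an excess have total weight at most

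$$\sum_s\big(6e_s(A_s)+w(R_s)\big)\le6\delta(X).$$

This proves statement 2.

*Statement 3.* Make each remaining terminal the center of a leaf. At step $s$, create a node with center $v_s$ and one child for each class $C$. To build this child, intersect $C$ with the hierarchy of a branched superset. By (3), we obtain a binary hierarchy of $C$ with cut weights at most $10M$. Its singletons are vertices of $G_s$ and already have nodes. Its other members become nodes without centers. The vertex set of the last graph is small, and we treat it like a class to obtain the root.

An edge of $D_s$ is subdivided at the center of the lowest common ancestor of its ends. Hence

$$\delta'(V_t)=\delta(\varphi^{-1}(V_t))\le10M$$

for every node $t$. This also bounds the cross edges of a node without a center. The two halves of a subdivided edge are never cross edges, so the cross edges at $v_s$ weigh at most $6M$ by Proposition 3.

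It remains to reduce the depth. Suppose that a node $t$ with a center has a child $y$ with $|V_y|>|V_t|/2$. Detach $y$, and put in the place of $t$ a new node without a center whose children are $t$ and $y$. The cut weight at $t$ becomes at most $M+5M$, and the cross edges of the new node weigh at most $5M$. So the width is still $10M$.

Do this once for each such node, using the original sizes. Along any path from the root, the original size is now at least halved from one center to the next. □

### 3.2. Linearization along a layout

**Theorem 3.** *Let a weighted graph on $V$ have a layout of width $W$ and depth $d$. For all $a\ge0$ and $L>0$, there exists a polytope $Q$ of size $O(2^d|V|^2)$ such that*

$$P(L)\subseteq Q\subseteq P(5L+5W).$$

**Proof:** For a node $t$, define the internal load of $U\subseteq V_t$ and its extension to $u\in[0,1]^{V_t}$ by

$$f_t(U)=a(U)+w(U,V_t\setminus U),\qquad \hat f_t(u)=\sum_{i\in V_t}a_iu_i+\sum_{\{i,j\}\subseteq V_t}w_{ij}|u_i-u_j|.$$

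The *level sets* of $u$ are the sets $\{i:u_i\ge\theta\}$ with $\theta\in(0,1]$. For uniform $\theta$, their mean incidence vector is $u$ and their mean internal load is $\hat f_t(u)$.

*The formulation.* Let $E_t$ be the set of edges inside $V_t$ that lie inside no child set $V_y$. Let $v$ be the center of $t$. Terms involving $v$ are omitted if there is none.

We define polytopes $Q_t$ from the leaves upwards. Consider the pairs $(u,b)$, with $u\in[0,1]^{V_t}$, for which there are numbers $b_y$ such that

$$(u|_{V_y},b_y)\in Q_y\qquad\text{for every child }y,\tag{10}$$

$$a_vu_v+\sum_yb_y+\sum_{ij\in E_t}w_{ij}|u_i-u_j|\le b\le L.\tag{11}$$

If $t$ has no center, $Q_t$ is the set of these pairs. Otherwise, $Q_t$ is the convex hull of those with $u_v\in\{0,1\}$. Let $Q$ be the projection of the root polytope on $u$.

Node $t$ adds $O(|V_t|+|E_t|)$ variables and constraints, and each center doubles the system below it. There are fewer than $2|V|$ nodes, which gives the size bound. By induction, $(\chi^U,f_t(U))\in Q_t$ whenever $f_t(U)\le L$. Thus $P(L)\subseteq Q$.

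*A dominance relation.* Fix $p\in\mathbb R^V$. Let $U_0$ maximize $p(U)$ subject to $f(U)\le L$, and put

$$g=\max\{p(U):f(U)\le5L+5W\}-p(U_0),\qquad\lambda=g/L\ge0.$$

For the second inclusion, it suffices to show that $p\cdot u\le p(U_0)+g$ on $Q$.

At node $t$, let $o^t_i=w(\{i\},V\setminus V_t)$ for $i\in V_t$. These numbers sum to at most $W$. Say that $(u',b')$ *dominates* $(u,b)$ at $t$ if

$$\Delta:=b-b'-\sum_{i\in V_t}o^t_i|u_i-u'_i|\ge0\qquad\text{and}\qquad\sum_{i\in V_t}p_i(u_i-u'_i)\le\lambda\Delta.$$

By the triangle inequality, dominance is transitive and is preserved under convex combinations.

Let $H=2L+W$. Call $U\subseteq V_t$ *light* if $f_t(U)\le H$, and *moderate* if $f_t(U)\le2H+2W$. The set $B_t=U_0\cap V_t$ has $f_t(B_t)\le L$. We use the following replacement rule.

> **(R)** If $u$ is a convex combination of incidence vectors of moderate sets and $b\ge H$, then $(\chi^{B_t},f_t(B_t))$ dominates $(u,b)$.

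To see this, let $U$ be moderate. The set $(U_0\setminus V_t)\cup U$ has load at most $L+W+(2H+2W)=5L+5W$. Hence $p(U)-p(B_t)\le g=\lambda L$. Since $\Delta\ge H-L-W=L$, the rule follows.

By the *mean* of a distribution on subsets of $V_t$, we understand the expectation of $(\chi^U,f_t(U))$. We prove the following by induction on $t$.

> **(I)** Every $(u,b)\in Q_t$ is dominated by a pair $(u',\hat f_t(u'))$ such that all level sets of $u'$ are light.

Steps 1 and 2 show that $(u,b)$ is dominated by the mean of some distribution on light sets. For this purpose, convexity lets us assume that (10) and (11) hold and that $u_v\in\{0,1\}$.

*Step 1: combining the children.* Apply (I) to each $(u|_{V_y},b_y)$, obtaining a vector $u^y$ and a value $\Delta_y\ge0$. Let $\bar u$ agree with $u^y$ on each $V_y$ and with $u$ at $v$.

For $i\in V_y$, the edges of $E_t$ at $i$ weigh $o^y_i-o^t_i$. Passing from $u$ to $\bar u$ therefore increases the sum over $E_t$ in (11) by at most

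$$\sum_y\sum_{i\in V_y}(o^y_i-o^t_i)|u_i-\bar u_i|.$$

It follows that

$$b-\hat f_t(\bar u)-\sum_{i\in V_t}o^t_i|u_i-\bar u_i|\ge\sum_y\Delta_y.$$

The loss in $p$ is at most $\lambda\sum_y\Delta_y$. Thus $(\bar u,\hat f_t(\bar u))$ dominates $(u,b)$, and in particular $\hat f_t(\bar u)\le L$.

*Step 2: removing sets that are not light.* The level sets of $\bar u$ all agree at $v$, and their parts in each child are light for that child. Their mean internal load is at most $L<H$.

Suppose that some are not light at $t$. Pool these with a suitable fraction of the light ones. This writes the distribution of level sets as a mixture of a distribution on light sets and a distribution $\nu$ whose mean internal load is exactly $H$. We show that (R) applies to the mean of $\nu$.

For a light subset $U_y$ of $V_y$, let $h_y(U_y)$ be $f_y(U_y)$ plus the weight of the cut edges between $V_y$ and $v$, whose side is fixed. Then $0\le h_y(U_y)\le H+W$. If $U\subseteq V_t$ has these parts and the given side of $v$, then

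$$0\le f_t(U)-a_vu_v-\sum_yh_y(U_y)\le W,\tag{12}$$

because only cross edges are left out.

Consider the tuples $(\nu_y)$, where $\nu_y$ is a distribution on the light subsets of $V_y$, that satisfy

$$a_vu_v+\sum_y\mathbb E_{\nu_y}h_y\le H.$$

They form a polytope, which contains the tuple of marginals of $\nu$ by (12). It is a product of simplices cut by one halfspace, so each of its vertices lies on a face of the product of dimension at most one. At such a vertex, all the $\nu_y$ except at most one are point masses.

By (12), each vertex thus represents a mixture of sets of internal load at most $H+(H+W)+W$. These sets are moderate. So (R) allows us to replace $\nu$ by the light set $B_t$.

*Step 3: uncrossing.* Now let $(u,b)$ be any point of $Q_t$. The distributions on light sets whose mean dominates $(u,b)$ form a nonempty compact set. Choose one that minimizes $\mathbb E f_t(U)$ and, subject to this, maximizes $\mathbb E|U|^2$.

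Suppose that its support contains incomparable sets $U$ and $U'$. Move equal positive masses from them to $U\cap U'$ and $U\cup U'$. The mean incidence vector is unchanged and, by submodularity, the mean internal load does not increase. Dominance is preserved, while $\mathbb E|U|^2$ increases.

If both new sets are light, this contradicts our choice. Otherwise, both have internal load at most $2H$ and are moderate. By (R), we may replace any that is not light by $B_t$. This strictly decreases the mean internal load, again a contradiction.

The support is therefore a chain. A distribution on a chain is the distribution of level sets of its mean incidence vector. This proves (I).

*Conclusion.* At the root, all $o^t_i$ vanish. For $u\in Q$, statement (I) gives a distribution on light sets with

$$p\cdot u\le\lambda L+\mathbb E\big[p(U)-\lambda f(U)\big].$$

If $f(U)\le L$, then $p(U)\le p(U_0)$. If $L<f(U)\le H$, then $p(U)\le p(U_0)+g$ and $\lambda f(U)\ge g$. In both cases $p(U)-\lambda f(U)\le p(U_0)$. Hence $p\cdot u\le p(U_0)+g$. □

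**Proof of Theorem 1:** Apply Theorem 2 to the traffic graph, and give each $v\in V'$ the demand $a(\varphi^{-1}(v))$. Every cluster of load at most $M$ is the preimage of a set of load at most $13M$ in $G'$. Taking preimages never increases the load.

Apply Theorem 3 to $G'$ with $L=13M$, $W=10M$ and $2^d\le4n$. Map the resulting polytope to $\mathbb R^I$ by $u\mapsto(u_{\varphi(i)})_{i\in I}$. The image has size $O(n^3)$, contains $P(M)$, and lies in $P(5L+5W)=P(115M)$. □

We have not optimized the constant, and we do not know whether it can be brought arbitrarily close to one.

## 4. Polyhedral analysis

For $j\in I$, let $P_j(M)=P(M)\cap\{u:u_j=1\}$. This face is the convex hull of the feasible clusters that contain $j$. With the convention $\operatorname{cone}\emptyset=\{0\}$, define

$$K(M)=\Big\{x:\ \sum_jx_{ij}=1\ \ \forall i\in I,\quad(x_{ij})_{i\in I}\in\operatorname{cone}P_j(M)\ \ \forall j\in I\Big\}.$$

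This is the Dantzig–Wolfe relaxation of QCL, with a column for every feasible cluster and choice of its concentrator. It satisfies all the knapsack based inequalities of [9, Proposition 13], including those that come from facets of $P_j(M)$.

**Theorem 4.** *For all $a\ge0$, every symmetric $T\ge0$ and every $M>0$, there exists a polytope $R$ of size $O(n^4)$ whose integer points are exactly the feasible solutions of QCL and which satisfies*

$$K(M)\subseteq R\subseteq K(115M).$$

**Proof:** Take $Q$ from Theorem 1 and let $Q_j=Q\cap\{u:u_j=1\}$. Then $P_j(M)\subseteq Q_j\subseteq P_j(115M)$. Multiplying the right hand sides of the bounded system for $Q_j$ by $x_{jj}\ge0$ describes $\operatorname{cone}Q_j$.

Define $R$ by the assignment equations and, for all $j$, the conditions $(x_{ij})_{i\in I}\in\operatorname{cone}Q_j$ and

$$\sum_ia_ix_{ij}+\sum_{i<m}T_{im}|x_{ij}-x_{mj}|\le Mx_{jj}.$$

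The last inequalities are valid for $K(M)$, so both inclusions hold. On binary points they coincide with (2), and the cone conditions imply $0\le x_{ij}\le x_{jj}$. □

The polytope $R$ does not depend on the costs. For every cost matrix, its LP value is a lower bound for the instance with capacity $M$, and is at least the Dantzig–Wolfe bound for capacity $115M$.

## 5. Computing the linearization

The proof of Theorem 2 minimizes over exponentially many sets. The next result shows why an efficient construction should not be expected. Its proof is in the Appendix.

**Theorem 5.** *Suppose that, for some constant $c\ge1$, a polynomial time algorithm computes from rational $(a,T,M)$ an extended formulation of a polytope between $P(M)$ and $P(cM)$. Then the value of the uniform sparsest cut can be approximated within a constant factor in polynomial time.*

A recent preprint [11] proves that uniform sparsest cut is NP-hard to approximate within any constant factor. None of our proofs depends on it.

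The expensive step, however, depends only on $T$ and $M$. Once the decomposition is known, the formulation can be written in polynomial time for any demands. The same preprocessing handles sparsest cuts with arbitrary vertex weights.

**Theorem 6.** *For every connected graph on $I$ with positive integer weights, there exist data of polynomial size with the following property. Given these data and any rational probability vector $\mu$ on $I$ with at least two positive entries, the value*

$$h(\mu)=\min\{\delta(X)/\mu(X):0<\mu(X)\le1/2\}$$

*can be approximated within an absolute constant factor in polynomial time.*

**Proof:** Store the decompositions of Theorem 2 for $M=1,2,4,\dots$, up to twice the total edge weight. Transfer $\mu$ to each $V'$ through $\varphi$, and let $\eta=1/144$. For each $M$, record two kinds of upper bounds on $h(\mu)$.

First, if some node has $\eta\le\mu(V_t)\le1-\eta$, record $10M/\eta$.

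Second, let $s\le3\eta$ range over the powers of two that are at least half the smallest positive entry of $\mu$. Apply Theorem 3 to $G'$ with demands $33M\mu/(2s)$ and $L=66M$. If the maximum of $\mu\cdot u$ over $Q$ is at least $s$, record $380M/s$. This bound is valid, since some set $U$ then has $\delta'(U)\le380M$ and $s\le\mu(U)\le24s\le1/2$.

We show that the least recorded bound is $O(h(\mu))$. Let $X$ be optimal, and take $M$ with $\delta(X)\le M\le2\delta(X)$. If the first test succeeds, we are done. Otherwise, there is a node $t$ with $\mu(V_t)>1-\eta$ whose children all have measure less than $\eta$.

Let $X'$ be as in Theorem 2, and let $Y$ be a side of its cut that does not contain the center of $t$. If $\mu(Y)>3\eta$, keep only the parts of $Y$ in some children of $t$, chosen to have total measure between $\eta$ and $2\eta$. This increases the cut weight by at most $20M$.

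In either case, $\delta'(Y)\le33M$ and $2\eta\mu(X)\le\mu(Y)\le3\eta$. The second test succeeds for the value $s$ with $s\le\mu(Y)<2s$, and it records a bound of at most $760\,h(\mu)/\eta$. □

## Appendix

**Proof of Theorem 5:** We may assume that the given graph $G$ is connected, with $N\ge2$ vertices and integer weights. Normalize its sparsest cut value as

$$\psi=\min_{0<|X|<N}\frac{N\,\delta(X)}{|X|(N-|X|)}.$$

Fix an integer $r$ with $2^r\ge4c$. Use the Cartesian power $G^r$, with $n=N^r$ vertices, as the traffic graph.

An optimal set $X$ with $|X|\le N/2$ satisfies $\delta(X)\le\psi|X|$. Hence $|X^r|\le n/2^r$ and $\delta(X^r)\le r\psi|X^r|$.

By the Efron–Stein inequality [7], the variance of a function of independent coordinates is at most the sum of its expected variances in the individual coordinates. Apply this to the indicator of a vertex set $U$ of $G^r$. On each coordinate line, its variance is at most the cut weight on that line divided by $\psi N$. Therefore

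$$\delta(U)\ge\psi|U|(1-|U|/n).\tag{13}$$

For $\gamma>0$ and an integer $1\le s\le n/2^r$, run the assumed algorithm with $a_i=\gamma$ and $M=2\gamma s$. Accept $\gamma$ if, for some $s$, the maximum of $\sum_iu_i$ over the resulting polytope is at least $s$.

Every $\gamma\ge r\psi$ is accepted, as the set $X^r$ shows. If $\gamma$ is accepted, then some $U$ satisfies $|U|\ge s$ and $\gamma|U|+\delta(U)\le2c\gamma s$. Thus $|U|\le2cs\le n/2$, and (13) gives $\gamma\ge\psi/(4c)$.

The smallest accepted power of two therefore lies between $\psi/(4c)$ and $2r\psi$. It can be found by solving polynomially many linear programs. □
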